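# Past the Square-Root Frontier the Margin Collapses: A Sharp Rate for Encoders of Low Response Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear code with $F\ge 2d$ features in $d$ dimensions loses affine separability of some feature at sparsity $O(\sqrt d)$. We ask how far a nonlinear encoder can move this frontier. Our bound depends on the encoder's *response rank* $D$, the dimension spanned by its responses to one added feature over all backgrounds. Fix $\varepsilon>0$, let $D$ be large, and let $K=s/\sqrt D\ge C_\varepsilon\ln D$. Then all but $O_\varepsilon(K^3D)$ features have normalised margin at most $e^{-(2-\varepsilon)K}$ at sparsity $s$, whatever the width or depth. The constant $2$ is optimal.

One hidden layer of $d$ Lipschitz neurons has low approximate response rank in three cases: its weights take boundedly many values, its activations are uniformly analytic with bounded input weights, or the active amplitudes fill a fixed interval. In each case, at load $F\ge d^{1+c}$, sparsity $d^{1/2+c}$ forces margin $\exp(-d^{\Omega(1)})$ for almost every feature.

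On Boolean states that price can be paid. For $1\le m\le s$, a layer of $O(s^2\ln^3F/m)$ logistic neurons with bounded input weights achieves margin $F^{-O(m)}$. With no margin requirement, $2s$ neurons suffice.

## 1 Introduction

An affine probe detects a feature if it separates the sparse states in which the feature is active from those in which it is not. Borobia, Seguí-Mas and Tormo-Carbó [4] compute, for each feature of a linear code, the sparsity at which this becomes impossible. For $F\ge2d$, their leverage bound puts the worst feature's frontier at or below $1+W(F,d)^{-1/2}\le1+\sqrt{2d}$, where

$$W(F,d)=\frac{F-d}{d(F-1)}$$

is the rank–trace floor.

The networks in [4] read a different representation, $\mathrm{ReLU}(\Phi b)$. It is not a linear image of the state, so the authors estimate its frontier by sampling, and they give the nonlinear level of their hierarchy no frontier. This leaves open how much of the square-root limit is due to linearity.

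**The main message.** A nonlinear encoder can stay separable far past the frontier. If its response rank is $D$, however, the margin decays at least as fast as $\exp(-(2-o(1))s/\sqrt D)$, in the range stated in Theorem 5. The floor that sets the frontier of a linear code therefore also sets the rate at which a nonlinear one loses its tolerance to noise.

### 1.1 Why width alone gives no such bound

An unrestricted encoder can store $s$ Boolean features in $O(s\log F)$ bits so that each is read linearly with constant margin [5]. A square-root bound must therefore use how the representation is computed.

We use one property: adding feature $j$ changes the representation by $A(b)\psi_j$, where $\psi_j\in\mathbb R^D$ is fixed and the matrix $A(b)$ may depend arbitrarily on the background $b$. If features arrive at Poisson rates, the mean representation then depends only on the linear code $(\psi_j)$ applied to those rates. About $t\sqrt D/2$ other features can imitate feature $i$ arriving at rate $t$, and at that rate it is absent with probability only $e^{-t}$. The main technical step is to remove repeated arrivals, which admissible states do not allow.

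### 1.2 Contributions

1. **An exponential law with a sharp constant.** For large $D$ and $K=s/\sqrt D\ge C_\varepsilon\ln D$, at most $O_\varepsilon(K^3D)$ features have margin above $e^{-(2-\varepsilon)K}$ (Theorem 5). An explicit encoder attains the constant on Boolean states at load $F=D^{3/2}$ (Corollary 7).

2. **A frontier after the activation.** In the three cases of Definition 8, a width-$d$ layer with inverse-polynomial margin holds only $\widetilde O(d)$ features beyond sparsity $\widetilde O(\sqrt d)$ (Theorem 10). For graded amplitudes this covers every Lipschitz activation and all real weights.

3. **Layers that pass the frontier.** On Boolean states, logistic layers trade margin for width (Theorem 14). The trade ends at width $2s$, which no encoder can improve when $F>2s$ (Proposition 13).

### 1.3 Scope

All statements are worst cases over states. The margin bounds need $F$ to exceed the rank by at least a polylogarithmic factor, so they do not cover $F=2d$. The rate is sharp in terms of response rank; in terms of width, our two exponents differ. For exactly Boolean states and a ReLU layer with unrestricted weights, we prove only the weaker Corollary 12.

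## 2 Problem setting and notation

Fix a smallest amplitude $\alpha\in(0,1]$. A state $b\in\mathbb R_+^F$ is *admissible at sparsity $s$* if it has at most $s$ nonzero entries, all in $[\alpha,1]$. Boolean states are the case $\alpha=1$.

An *encoder* is a Borel map $z:\mathbb R_+^F\to\mathbb R^d$. A margin needs a scale, so we require that one feature move no coordinate by more than one:

$$\|z(b+ae_j)-z(b)\|_\infty\le1\qquad(b\in\mathbb R^F_+,\ 0\le a\le1,\ j\in[F]).\tag{1}$$

**Definition 1 (Margin).** The margin $\gamma_i(s)$ is the supremum of the $\gamma\ge0$ for which some probe $f(b)=w^\top z(b)-\theta$ with $\|w\|_1\le1$ satisfies, on all admissible states, $f(b)\ge\gamma$ when $b_i>0$ and $f(b)\le-\gamma$ when $b_i=0$.

This is the noise per coordinate that the probe tolerates. It is non-increasing in $s$ and within a factor $\sqrt d$ of the Euclidean margin.

**Definition 2 (Response rank).** For a random amplitude $\xi\in[\alpha,1]$, define the response vector $\Delta_k(b)\in\mathbb R^F$ by

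$$\Delta_k(b)_j=\mathbb E\,z_k(b+\xi e_j)-z_k(b).$$

The encoder has *response rank at most $D$ within $\eta$* if, for some law of $\xi$, there is a subspace $\mathcal R\subseteq\mathbb R^F$ such that:

- $\dim\mathcal R\le D$ and $\mathbf 1\in\mathcal R$;
- every $\Delta_k(b)$, for $k\in[d]$ and $b\in\mathbb R_+^F$, is within $\ell_\infty$-distance $\eta$ of $\mathcal R$.

When $\eta$ is not mentioned, it is zero.

A linear code has response rank at most $d+1$. So does a layer of product units $z_k(b)=\prod_j\chi_{kj}^{b_j}$ with $\chi_{kj}\in[0,1]$, since $\xi=1$ gives $\Delta_k(b)_j=z_k(b)(\chi_{kj}-1)$. We use $0^0=1$.

Let $\Psi\in\mathbb R^{D\times F}$ have row space $\mathcal R$ and columns $\psi_j$. A vector $u$ *represents* feature $i$ if $\Psi u=\psi_i$. Since $\mathbf 1\in\mathcal R$, this implies $\sum_ju_j=1$. We write $u^+$ and $u^-$ for the positive and negative parts of $u$.

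## 3 The margin decays exponentially past the frontier

For $\lambda\in\mathbb R_+^F$, let $X_\lambda$ have independent coordinates, the $j$-th being a sum of $\mathrm{Poisson}(\lambda_j)$ many independent copies of $\xi$. Put $G(b,\lambda)=\mathbb E\,z(b+X_\lambda)$. By (1),

$$\|G(b,\lambda)-z(b)\|_\infty\le\|\lambda\|_1.\tag{2}$$

**Lemma 3 (Poisson states see only a linear code).** *If $\lambda,\lambda'\ge0$ and $\Psi\lambda=\Psi\lambda'$, then for every $b\ge0$,*

$$\|G(b,\lambda)-G(b,\lambda')\|_\infty\le\eta\|\lambda-\lambda'\|_1.$$

*Proof.* By (1), $z$ grows at most linearly in the number of arrivals, so the Poisson series can be differentiated termwise. This gives $\nabla_\lambda G_k(b,\lambda)=\mathbb E\,\Delta_k(b+X_\lambda)$. The vector $v=\lambda'-\lambda$ is orthogonal to $\mathcal R$, so its inner product with any response vector has absolute value at most $\eta\|v\|_1$. Integrate along the segment from $\lambda$ to $\lambda'$. ∎

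**Lemma 4 (One subset represents all other features).** *Let $n\ge D$. Every set $U$ of at least $n$ features has a subset $V$ of size $n$ such that each $j\in U\setminus V$ is represented by some $u$ supported on $V$ with $\|u\|_2^2\le D/(n+1-D)$.*

*Proof.* Work in the span of $\{\psi_j:j\in U\}$, and choose $V$ to maximise $\det\Sigma_V$, where $\Sigma_V=\sum_{l\in V}\psi_l\psi_l^\top$. The maximum is positive.

Fix $j\in U\setminus V$, and let $h_l=\psi_l^\top\Sigma_{V\cup\{j\}}^{-1}\psi_l$. Deleting $l$ from $V\cup\{j\}$ multiplies the determinant by $1-h_l$. By maximality, $h_j$ is the smallest of these $n+1$ leverages. They sum to at most $D$, so $h_j\le D/(n+1)$. By Sherman–Morrison, the least-norm representation has $\|u\|_2^2=\psi_j^\top\Sigma_V^{-1}\psi_j=h_j/(1-h_j)$. ∎

This is the standard maximum-volume argument [12]. Its last step is the leverage identity used in [4].

**Theorem 5 (The margin law).** *For every $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$ with the following property. Let $D\ge C_\varepsilon$ and $K=s/\sqrt D\ge C_\varepsilon\ln D$. If an encoder has response rank at most $D$ within $e^{-3K}$, then*

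$$\gamma_i(s)\le e^{-(2-\varepsilon)K}$$

*for all but at most $C_\varepsilon K^3D$ features $i$.*

*Proof.* Set

$$\delta=\varepsilon/21,\qquad t=2(1-10\delta)K,\qquad M=\lceil8K\rceil,\qquad n=D+\lceil DM^2/\delta^2\rceil.$$

Take $C_\varepsilon$ large enough that $D\ge9\delta^{-4}$ and $Mn\le C_\varepsilon K^3D$. We may assume $F>Mn$. Note that $\sqrt n\,\delta/M\le(1+\delta)\sqrt D$ and $t\sqrt D\le2s$.

**Step 1: the exceptional features.** Apply Lemma 4 repeatedly to choose disjoint sets $V_M,V_{M-1},\dots,V_1$ of size $n$, in that order, each from the features not yet chosen. These $Mn$ features are the exceptions. Fix any other feature $i$.

Feature $i$ has a representation $u$ on $V_1$. For $r<M$, each $j\in V_r$ has a representation $u^{(j)}$ on $V_{r+1}$. All of these have $\ell_2$-norm at most $\delta/M$. Since $\sum_ju_j=1$,

$$\|u^-\|_1\le\|u^+\|_1=\frac{\|u\|_1+1}2\le\Big(\frac12+\delta\Big)\sqrt D.\tag{3}$$

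**Step 2: background rates.** Define $\Lambda^r\ge0$, supported on $V_r$, by

$$\Lambda^1_j=t|u_j|,\qquad \Lambda^{r+1}_l=M\Big(\sum_{j\in V_r}\big(\Lambda^r_j\,u^{(j)}_l\big)^2\Big)^{1/2}.$$

Summing squares gives $\|\Lambda^{r+1}\|_2\le\delta\|\Lambda^r\|_2$, and $\|\Lambda^1\|_2\le t\delta/M$. Hence

$$\|\Lambda^r\|_2\le1,\qquad\|\Lambda^r\|_1\le(1+\delta)\delta^{r-1}t\sqrt D,\qquad\sum_r\|\Lambda^r\|_1\le3s.\tag{4}$$

Write $\Lambda^{>r}=\sum_{r'>r}\Lambda^{r'}$ and $\nu=tu^-+\Lambda^{>1}$.

We claim that for each $\tau\in[0,t]$ there is a random state $B_\tau$, admissible at sparsity $s-1$ and with $i$ inactive, such that

$$\big\|\mathbb E\,z(b+B_\tau)-G(b,\tau e_i+\nu)\big\|_\infty\le e^{-2K}\qquad\text{for all }b\ge0.\tag{5}$$

Steps 3–5 prove this claim.

**Step 3: removing repeats.** We keep each feature's first arrival and pass its remaining rate to the next set. Give the features independent clocks $T_j\sim\mathrm{Exp}(1)$ and independent amplitudes $\xi_j$. Start with $B=0$ and

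$$\lambda^1=\tau u+tu^-=\tau u^++(t-\tau)u^-.$$

Stage $r=1,\dots,M$ receives a vector $0\le\lambda^r\le2\Lambda^r$ and does the following.

- For each $j\in V_r$ with $T_j<\lambda^r_j$, add $\xi_je_j$ to $B$. Put $\rho_j=\max(\lambda^r_j-T_j,0)$ for all $j\in V_r$.
- If $r=M$, stop. If $r<M$ and $\sum_j\rho_j|u_l^{(j)}|>\Lambda_l^{r+1}$ for some $l\in V_{r+1}$, stop *early*.
- Otherwise put $\lambda^{r+1}=\Lambda^{r+1}+\sum_j\rho_ju^{(j)}$, which lies between $0$ and $2\Lambda^{r+1}$.

Let $B_\tau$ be the final $B$ if it has fewer than $s$ active features, and zero otherwise. No feature is added twice, so $B_\tau$ is admissible.

**Step 4: two unlikely events.** Let $I_j=\mathbf 1\{T_j<2\Lambda_j^r\}$ for $j\in V_r$. These variables are independent, $\mathbb EI_j\le2\Lambda^r_j$, and $\rho_j\le2\Lambda^r_jI_j$.

Consider an early stop caused by $l\in V_{r+1}$. It is impossible if $\Lambda_l^{r+1}=0$. Otherwise put $a_j=M\Lambda^r_j|u^{(j)}_l|/\Lambda^{r+1}_l$, so that $\sum_ja_j^2=1$. The stop implies $\sum_ja_jI_j>M/2$. Using $e^a-1\le2a$ on $[0,1]$, Cauchy–Schwarz and (4),

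$$\mathbb E\exp\Big(\sum_ja_jI_j\Big)\le\exp\Big(4\sum_j\Lambda^r_ja_j\Big)\le e^4.$$

Markov's inequality and a union bound over $r$ and $l$ give

$$\Pr\{\text{early stop}\}\le Mn\,e^{4-4K}.\tag{6}$$

Next, the number of active features in $B$ is at most

$$N=\sum_{j\in V_1}\mathbf 1\{T_j<\lambda^1_j\}+\sum_{r\ge2}\sum_{j\in V_r}I_j.$$

This is a sum of independent indicators. By (3) and (4),

$$\mathbb EN\le\big(\tfrac12+4\delta\big)t\sqrt D\le(1-2\delta)s.$$

Since $e^\delta-1\le\delta+\delta^2$, we get $\mathbb Ee^{\delta N}\le e^{(\delta-\delta^2)s}$. The function $xe^{-\delta x}$ decreases for $x\ge s$, because $s\ge1/\delta$. Therefore

$$\mathbb E\big[N\,\mathbf 1\{N\ge s\}\big]\le se^{-\delta^2s}\le se^{-3K}.\tag{7}$$

**Step 5: the accumulated error.** We follow the quantity $G(b+B,\lambda^r+\Lambda^{>r})$ through the stages. By Lemma 3, its initial value is within $\eta(t+\|\Lambda^1\|_1)$ of $G(b,\tau e_i+\nu)$, where $\eta=e^{-3K}$.

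Adding the first arrivals to $B$ and replacing $\lambda^r$ by $\rho$ preserves its conditional expectation. Indeed, $T_j$ is the first point of a unit-rate Poisson process, and given $T_j$ the number of further points in $[0,\lambda_j^r]$ is $\mathrm{Poisson}(\rho_j)$. The other operations have the following costs.

- Replacing $\rho+\Lambda^{r+1}$ by $\lambda^{r+1}$ preserves the image under $\Psi$. By Lemma 3 it costs at most $\eta(2\|\Lambda^r\|_1+\|\Lambda^{r+1}\|_1)$. Together with the initial error, these costs total at most $11s\eta$.
- An early stop discards a total rate of at most $6s$. By (2) and (6), the expected cost is at most $6sMn\,e^{4-4K}$.
- Stopping at stage $M$ discards a rate of at most $2\|\Lambda^M\|_1\le5se^{-3K}$.
- Replacing $B$ by $B_\tau$ costs at most $se^{-3K}$ in expectation, by (1) and (7).

The sum is $O_\varepsilon(K^4D^{3/2}e^{-3K})$. Since $K\ge C_\varepsilon\ln D$, it is at most $e^{-2K}$ for large $C_\varepsilon$. This proves (5).

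**Step 6: the collision.** With a fresh clock $T$ and amplitude $\xi$, put

$$b^-=B_t,\qquad b^+=\mathbf 1\{T<t\}\,\xi e_i+B_{\max(t-T,0)}.$$

Both states are admissible at sparsity $s$. By (5), $\mathbb Ez(b^-)$ is within $e^{-2K}$ of $G(0,te_i+\nu)$. The same holds for $\mathbb Ez(b^+)$: split off the first arrival of $i$, then apply (5) conditionally on $T$ and $\xi$.

Let $f$ be a probe for $i$ with margin $\gamma$. Then $\mathbb Ef(b^-)\le-\gamma$. If $T<t$, then $f(b^+)\ge0$. Otherwise $b^++e_i$ is admissible, so (1) gives $f(b^+)\ge f(b^++e_i)-1\ge-1$. Hence

$$\gamma-e^{-t}\le\mathbb Ef(b^+)-\mathbb Ef(b^-)\le2e^{-2K}.$$

It follows that $\gamma\le3e^{-(2-20\delta)K}\le e^{-(2-\varepsilon)K}$ for large $C_\varepsilon$. ∎

### 3.1 The constant cannot be improved

We use the Kautz–Singleton design [11]. For a prime $p$ and $F\le p^{r+1}$, assign to the features distinct polynomials of degree at most $r$ over $\mathbb F_p$. Let $\Gamma_j\subset\mathbb F_p^2$ be the graph of the $j$-th polynomial. Then $|\Gamma_j|=p$, and $|\Gamma_i\cap\Gamma_j|\le r$ for $i\ne j$.

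**Proposition 6 (An encoder attaining the rate).** *If $r<p$ and $F\le p^{r+1}$, some encoder of response rank at most $p^2$ has $\gamma_i(s)\ge\frac12(1-r/p)^s$ on Boolean states, for every $i$ and $s$.*

*Proof.* Put $\chi_{ij}=1-|\Gamma_i\cap\Gamma_j|/p$ and $z_i(b)=\prod_j\chi_{ij}^{b_j}$ for $i\in[F]$. The values lie in $[0,1]$, so (1) holds.

With $\xi=1$, the responses are $\Delta_i(b)_j=-z_i(b)|\Gamma_i\cap\Gamma_j|/p$. They lie in the span of the $p^2$ vectors $(\mathbf 1\{c\in\Gamma_j\})_j$ for $c\in\mathbb F_p^2$, and this span contains $\mathbf 1$. Finally, $z_i(b)=0$ when $i$ is active, and $z_i(b)\ge(1-r/p)^s$ on every other admissible state. ∎

**Corollary 7 (The sharp rate).** *Let $D=p^2$ and $F=p^3$, with $p\to\infty$ through the primes, and suppose $\ln D\ll s/\sqrt D\ll D^{1/6}$. On Boolean states, the supremum of $\min_i\gamma_i(s)$ over encoders of response rank at most $D$ is*

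$$\exp\Big(-(2+o(1))\,s\sqrt{W(F,D)}\Big).$$

*Proof.* Here $W(F,D)\sim1/D$ and $K^3D=o(F)$. Apply Theorem 5 for each fixed $\varepsilon$, and Proposition 6 with $r=2$. ∎

## 4 When one hidden layer has low response rank

A *layer* is an encoder $z_k(b)=\sigma_k((\Phi b)_k)$ with $\Phi\in[-1,1]^{d\times F}$ and each $\sigma_k$ 1-Lipschitz. Biases are absorbed into $\sigma_k$. Every layer with Lipschitz activations can be rescaled to this form.

**Definition 8 (Three cases).** Let $0<\beta\le1$. A layer and its state model are in *case $a$*, for $a\in\{0,1,2\}$, under the following conditions.

- **Case 0 (few weight values).** Each row of $\Phi$ takes at most $1/\beta$ distinct values.
- **Case 1 (analytic activations).** Each $\sigma_k$ extends holomorphically to $|\mathrm{Im}\,\zeta|<\beta$, with $|\sigma_k'|\le2$ there.
- **Case 2 (graded amplitudes).** $\alpha\le1-\beta$.

Cases 0 and 1 allow Boolean states. Case 2 places no further condition on the layer.

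**Lemma 9 (Response rank of a layer).** *Let $0<\eta\le1$ and $\ell=\ln(8/(\beta\eta))$. In case $a$, the response rank is $O(\ell^ad/\beta)$ within $\eta$.*

*Proof.* With $c=(\Phi b)_k$, the response is $\Delta_k(b)_j=\mathbb E\sigma_k(c+\xi\Phi_{kj})-\sigma_k(c)$. For each neuron we give a subspace of dimension $O(\ell^a/\beta)$ that works for every $c$. The span of these subspaces and $\mathbf 1$ is $\mathcal R$.

We use Bernstein's approximation theorem [13, Theorem 8.2], applied to the ellipse with parameter $1+v$. Let $0<v\le1$, and let $g$ be holomorphic with $|g|\le A$ on $\{|\zeta|<2,\ |\mathrm{Im}\,\zeta|<v\}$. Then some polynomial $P$ of degree at most $m$ satisfies

$$\max_{[-1,1]}|g-P|\le2Av^{-1}2^{-vm}.\tag{8}$$

*Case 0.* Take $\xi=1$. The response is constant on each level set of row $k$, so the indicators of these sets suffice.

*Case 1.* Take $\xi=1$, and apply (8) to $g(x)=\sigma_k(c+x)-\sigma_k(c)$ with $A=4$ and $v=\beta$. Degree $m=\lceil2\ell/\beta\rceil$ gives error at most $\eta$. The vectors $(\Phi_{kj}^{\,r})_j$ for $0\le r\le m$ suffice.

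*Case 2.* Let $Y$ be Gaussian with mean $-\beta/2$ and variance $\beta^2/(8\ell)$. Let $Y'$ be $Y$ clipped to $[-\beta,0]$, and put $\xi=e^{Y'}$. Then $\xi\in[\alpha,1]$ and $\Pr\{Y\ne Y'\}\le2e^{-\ell}$.

For either sign, define

$$h(y)=\sigma_k\big(c\pm\min(e^y,1)\big)-\sigma_k(c),\qquad g(y)=\mathbb E\,h(y+Y).$$

We have $|h|\le1$. For $y\le0$, the response to the weight $\pm e^y$ is $\mathbb Eh(y+Y')$, which is within $4e^{-\ell}$ of $g(y)$.

As the convolution of a bounded function with a Gaussian, $g$ is entire. It satisfies $|g(\zeta)|\le\exp(4\ell(\mathrm{Im}\,\zeta)^2/\beta^2)$. Rescale $[-\ell,0]$ to $[-1,1]$, and apply (8) with $A=e^{4\ell}$ and $v=2\beta/\ell$. Degree $m=\lceil6\ell^2/\beta\rceil$ approximates $g$ on $[-\ell,0]$ within $e^{-\ell}$.

Weights of absolute value below $e^{-\ell}$ have response at most $e^{-\ell}$ in absolute value. So the $2(m+1)$ vectors

$$\big(\mathbf 1\{\pm\Phi_{kj}\ge e^{-\ell}\}\,(\ln|\Phi_{kj}|)^r\big)_j,\qquad0\le r\le m,$$

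give error at most $5e^{-\ell}\le\eta$. ∎

**Theorem 10 (The frontier after the activation).** *There is a universal constant $C$ with the following property. In case $a$, if*

$$L\ge C\ln(2d/\beta)\qquad\text{and}\qquad s\ge C\,L^{1+a/2}\sqrt{d/\beta},$$

*then $\gamma_i(s)\le e^{-L}$ for all but at most $CL^{3+a}d/\beta$ features.*

*Proof.* By Lemma 9, the response rank is at most $D=\lceil C'L^ad/\beta\rceil$ within $e^{-6L}$, for a large universal $C'$. Put $s'=\lceil L\sqrt D\rceil$, so that $K=s'/\sqrt D$ lies in $[L,2L]$. For large $C$ we have $s'\le s$, and the hypotheses of Theorem 5 hold at $s'$ with $\varepsilon=1$. Finally, $\gamma_i(s)\le\gamma_i(s')$. ∎

For fixed $\beta$ and $c>0$, take $L=d^{c/6}$. If $F\ge d^{1+c}$ and $s\ge d^{1/2+c}$, then all but $o(F)$ features have margin at most $\exp(-d^{c/6})$.

This is also a lower bound on weights. A ReLU network whose weights are bounded by $A$, and whose outputs clear their thresholds by $1$, has margin at least $1/(dA^2)$. On graded states in this range it therefore needs $A\ge\exp(d^{\Omega(1)})$.

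**Remark 11 (A class of nonlinear decoders).** The subspaces in Lemma 9 do not depend on the activations, so any number of neurons may share each preactivation. In cases 0 and 2, Theorem 10 thus covers every decoder $\sum_kg_{ik}((\Phi b)_k)$ of the linear code with $\sum_k\mathrm{Lip}(g_{ik})\le1$.

**Corollary 12 (Boolean states, any layer).** *There is a universal $C$ such that, for every layer, every $0<\gamma\le1$ and $L=\ln(4d/\gamma)$, at most $CL^4d/\gamma$ features have margin at least $\gamma$ at any sparsity $s\ge CL^{3/2}\sqrt{d/\gamma}$.*

*Proof.* Convolve each $\sigma_k$ with a centred Gaussian of standard deviation $\beta=\gamma/2$. This changes the activations, and hence the margins, by at most $\gamma/2$. The new activations are 1-Lipschitz and entire, with derivative at most $e^{1/2}$ on $|\mathrm{Im}\,\zeta|<\beta$. Apply case 1 of Theorem 10 with a large constant multiple of $L$. ∎

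## 5 What a small margin buys

In this section states are Boolean, and $S$ denotes the support. A *logistic layer* has neurons $\mathrm{sig}(\sum_{j\in S}a_{kj}+c_k)$, where $\mathrm{sig}(x)=1/(1+e^{-x})$ and $|a_{kj}|\le10$. It satisfies (1). After dividing weights and outputs by $10$, it is in case 1 with $\beta=1/10$.

The tail of a logistic neuron turns sums into products:

$$|e^{Q}\,\mathrm{sig}(x-Q)-e^x|\le e^{-Q}\qquad(x\le0).\tag{9}$$

**Proposition 13 (With no margin requirement, the width is exactly $2s$).** *For every $F$, a logistic layer of width $2s$ gives every feature positive margin at sparsity $s$. If $F>2s$, no encoder of smaller width does.*

*Proof.* Choose distinct $x_1,\dots,x_F\in[1,2]$ and distinct $y_1,\dots,y_{2s}\in(0,\frac12]$. Put $a_{kj}=2\ln(1-y_k/x_j)$. Then

$$\exp\Big(\sum_{j\in S}a_{kj}\Big)=P_S(y_k),\qquad\text{where }P_S(y)=\prod_{j\in S}(1-y/x_j)^2.$$

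The polynomial $P_S$ has degree at most $2s$, and $P_S(0)=1$. By Lagrange interpolation, $P_S(x_i)$ is a fixed affine function of these $2s$ exponentials. It is zero if $i\in S$ and positive otherwise. There are finitely many states, so the separation survives the replacement (9) for large $Q$.

For the converse, let $d<2s$. Any $2s+1$ affine functions on $\mathbb R^d$ satisfy a nontrivial relation $\sum_ic_if_i=0$. After a change of sign, $S=\{i:c_i>0\}$ has at most $s$ elements. If the $f_i$ were probes with positive margin, every term with $c_i\ne0$ would be positive at the state $\mathbf 1_S$, a contradiction. ∎

The next construction applies this device separately at each point of a Kautz–Singleton design. Its weights suppress the points that carry too many active features.

**Theorem 14 (Trading margin for width).** *Let $F\ge2$ and let $1\le m\le s\le F$ be integers. Some logistic layer of width $O(s^2\ln^3F/m)$ has $\gamma_i(s)\ge F^{-O(m)}$ for every feature.*

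*Proof.* Let $r=\lceil\log_2F\rceil$, choose a prime $p\in[sr/m,2sr/m]$, and take the graphs $\Gamma_j$ of Section 3.1. Put

$$\omega=e^{-7}/9,\qquad g=(\omega/F^2)^m,\qquad\ell=\lceil\ln(4p/g)\rceil.$$

Then $m\le\ell=O(m\ln F)$. Let $x_j=2+j/F$, and let $y_k=k/(2\ell)$ for $0\le k\le2\ell$.

There is one neuron for each point $c\in\mathbb F_p^2$ and each $k$, so the width is $p^2(2\ell+1)=O(s^2\ln^3F/m)$. Its weight on feature $j$ is $\ln(\omega(x_j-y_k)^2)\in[-10,-7]$ if $c\in\Gamma_j$, and zero otherwise. The exponential of its weighted sum is $P_c(y_k)$, where

$$P_c(y)=\prod_{j\in S:\ c\in\Gamma_j}\omega(x_j-y)^2.$$

Let $\widehat P_c$ be the interpolant of degree at most $2\ell$ through these values, and put $H_i=\sum_{c\in\Gamma_i}\widehat P_c(x_i)$. The Lagrange coefficients at $x_i$ have absolute sum at most

$$\sum_{k=0}^{2\ell}\frac{(6\ell)^{2\ell}}{k!\,(2\ell-k)!}=\frac{(12\ell)^{2\ell}}{(2\ell)!}\le e^{6\ell}.$$

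If $c$ lies on at most $\ell$ active graphs, then $\widehat P_c=P_c$. Otherwise every $P_c(y_k)$ is at most $e^{-7\ell}$, so $|\widehat P_c(x_i)|\le e^{-\ell}$. Points of the second kind contribute at most $pe^{-\ell}\le g/4$ to $H_i$ in absolute value.

If $i\in S$, points of the first kind contribute zero, so $H_i\le g/4$. If $i\notin S$, they contribute non-negatively. Moreover, some point of $\Gamma_i$ lies on at most $sr/p\le m$ active graphs, and it contributes at least $g$. Hence $H_i\ge3g/4$.

Finally, apply (9) with $Q=8\ell$. This changes $H_i$ by at most $pe^{-2\ell}\le g/8$, and gives a linear readout of the logistic neurons with $\ell_1$-norm at most $pe^{14\ell}$. Thresholding at $g/2$ leaves margin at least $g/(8pe^{14\ell})=F^{-O(m)}$. ∎

**Corollary 15 (The price of a polynomial gain).** *Fix $0<c<1/2$, and let $F=d^3$ and $s=\lceil d^{1/2+c}\rceil$. Let $\gamma^\star$ be the supremum of $\min_i\gamma_i(s)$ over logistic layers of width $d$. Then, as $d\to\infty$,*

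$$\Omega(d^{2c/3})\le\ln(1/\gamma^\star)\le O(d^{2c}\ln^4d).$$

*Proof.* For the first inequality, use case 1 of Theorem 10 with $L$ a small multiple of $d^{2c/3}$. There are $O(L^4d)=o(F)$ exceptions. For the second, use Theorem 14 with $m$ a large multiple of $d^{2c}\ln^3d$, which is at most $s$ for large $d$. ∎

## 6 Background and related work

### 6.1 Linear codes

The closest lower bound is due to Garg, Kleinberg and Peng [7]. For $F\gtrsim s^3$, they show that a linear code with linear probes needs $d=\Omega(s^2\log(F/s)/\log s)$, and they extend this to thresholded Boolean features. Ivanitskiy, Jasper, King and Mixon [10] determine exact recovery thresholds for real equiangular tight frames with tied readouts.

In both papers the nonlinearity follows the probe, so the representation being separated is linear, as it is in the theory of [4]. Here the nonlinearity precedes the probe, and Proposition 13 shows that the quadratic bound then fails without a margin. We do not recover the $\log F$ factor of [7].

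### 6.2 Nonlinear encoders

Hänni et al. [9] construct networks that compute in superposition. Adler and Shavit [1] prove lower bounds for families of such tasks by counting parameters, whereas our bound concerns the single task of recovering the input support. For encoders made of OR gates, a nearly quadratic bound is classical [6]. The one-probe schemes of Buhrman et al. [5] show that it fails for general encoders.

### 6.3 Provenance of the tools

Poisson mixtures with matched moments are a standard lower-bound device in statistics [14]. Forcing exponentially large weights by repeated constant-factor growth appears in Beigel [3].

Representing a sparse set by a polynomial with prescribed roots is the classical sign-rank construction [2]. Grivas, Vergari and Lopez [8] use a trigonometric version for output layers. The converse in Proposition 13 is the usual Radon argument. Section 5 adds that one layer computes such an encoding, and that combining it with the design of [11] trades width for margin.

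## 7 Limitations

1. **The trade-off in width is not sharp.** Corollary 15 leaves a gap between the exponents $2c/3$ and $2c$. The encoder that attains the sharp rate in Corollary 7 has low response rank but $F$ outputs.

2. **Unrestricted ReLU layers on Boolean states are only partly covered.** Corollary 12 gives sparsity $d^{1/2+o(1)}$ when $\gamma=d^{-o(1)}$ and $F\ge d^{1+c}$. It weakens polynomially as $\gamma$ falls.

3. **Constant loads are not covered.** At $F=2d$ or $4d$, the loads trained in [4], the exceptional set may contain every feature.

4. **Response rank is a global hypothesis.** Definition 2 ranges over all non-negative backgrounds, including inadmissible ones. Lemma 9 verifies it for one layer; we make no such claim for deeper networks.

## 8 Discussion

**The floor still matters after the nonlinearity.** For a linear code, $W^{-1/2}$ bounds the sparsity at which separability ends. At response rank $D$, in the range of Corollary 7, $\frac12W(F,D)^{-1/2}$ is asymptotically the number of active features per factor $e$ lost in the best possible margin.

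**A post-activation frontier should be reported with its margin.** On Boolean states at load $F=d^3$, logistic layers of width $d$ reach sparsity $\lfloor d/2\rfloor$ if any positive margin counts. They reach at most $\widetilde O(\sqrt d)$ if the margin must be inverse-polynomial. A test of separability alone does not distinguish these two situations.
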